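# Nearly Singular Information Matrices and Nearly Redundant Units in Three-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the information matrix of a three-layer perceptron with logistic units and standard Gaussian inputs is nearly singular only if a hidden unit is nearly redundant. Suppose that the number of hidden units and the norms of the weights are at most $A$, that every output weight has norm at least $1/A$, and that each hidden unit is at least $1/A$ away from the span of the others and the constants. Then the smallest eigenvalue is at least $\exp(-C\log^{10}A)$, in every input dimension. No bound polynomial in $A$ holds. Moreover, two such networks with close input-output maps have the same number of hidden units and close parameters. We apply these results to hidden-unit reduction and to active learning.

## 1 INTRODUCTION

Active learning methods based on optimal design invert a Fisher information matrix (Fedorov, 1972; MacKay, 1992; Cohn, 1994). Fukumizu (1996a, 1996b) proved that, for a three-layer perceptron, the inverse fails to exist exactly when a hidden unit is redundant. He therefore proposed to remove such units during training.

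An algorithm, however, needs a bound on the inverse. Eigenvalues can be exponentially small in the number of hidden units even when no unit is very close to a constant or to another unit. The question behind hidden-unit reduction is thus quantitative: does a very small eigenvalue always reveal a unit that can be removed at small cost, however wide the network is?

We answer this affirmatively for logistic units and Gaussian inputs, with a loss that is quasi-polynomial in the width, the size of the weights and the inverse of the cost. Redundancy is measured by linear regression of one hidden unit on the others. No generic position, separation of directions, or relation between width and input dimension is assumed. An example shows that the loss cannot be polynomial.

The result follows from a stable form of the uniqueness theorem for perceptrons, valid when neither of the two networks has a nearly redundant unit. We also obtain a reduction procedure with a guaranteed eigenvalue bound. For a true network without nearly redundant units, we give a sample size beyond which active learning nearly attains the information-matrix criterion.

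## 2 INFORMATION AND REDUNDANCY

### 2.1 A MEASURE OF REDUNDANCY

Let $s(t)=1/(1+e^{-t})$. For $p=(u,\zeta)\in\mathbf R^L\times\mathbf R$, put $s_p(x)=s(u\cdot x+\zeta)$. A network with $H$ hidden units is

$$f(x;\theta)=\eta+\sum_{j=1}^H w_j\,s_{p_j}(x),\qquad \eta,w_j\in\mathbf R^M .$$

Since $s_{-p}=1-s_p$, the *sign change* $(w_j,p_j,\eta)\to(-w_j,-p_j,\eta+w_j)$ preserves the map.

The environmental probability is $Q=N(0,I_L)$ throughout. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $L^2(Q)$. For a training distribution $r$, the information matrix $J_r(\theta)$ is the matrix of the quadratic form $h\mapsto\int|\partial_\theta f(x;\theta)h|^2dr$. We put $I(\theta)=J_Q(\theta)$. With $N$ examples and noise variance $\sigma^2$, the criterion of Fukumizu (1996a) is the asymptotic excess error

$$\frac{\sigma^2}{N}\,\mathrm{Tr}\left[I(\theta_0)J_r^{-1}(\theta_0)\right]. \tag{1}$$

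Define

$$d_j=\mathrm{dist}\big(s_{p_j},\ \mathrm{span}\{1,\ s_{p_l}:l\ne j\}\big),\qquad \rho(\theta)=\min_j\min(|w_j|,d_j).$$

Removing unit $j$ and refitting the output layer changes the map by exactly $|w_j|d_j$. The numbers $d_j$ depend only on the covariance matrix of the hidden outputs.

**Definition** *Let $A\ge3$. A network is $A$-reduced if $H\le A$ and, for all $j$,*

$$|p_j|\le A,\qquad 1/A\le|w_j|\le A,\qquad d_j\ge1/A .$$

Such networks can be wide in any dimension. For instance, the units $s(H^2(x-j/H))$, $1\le j\le H$, are nearly step functions. With $w_j=1$ they form an $O(H^2)$-reduced network.

### 2.2 REVIEW OF EARLIER RESULTS

Sussmann (1992) proved that a network without redundant units is determined by its map, up to permutations and sign changes. Fukumizu's theorem is the infinitesimal counterpart. Grohs and Trödler (2026) extended the latter to deep networks and deduced stability on compact sets of irreducible parameters. Bioli et al. (2026) proved that irreducible shallow networks form an embedded manifold. These results give no explicit bounds in terms of the width. Without a nonredundancy condition, stability fails (Petersen et al., 2021).

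Quantitative results are known under geometric assumptions. Zhong et al. (2017) require linearly independent input weights, so that $H\le L$. Fornasier et al. (2022) treat random unit input weights and bounded biases with $H\log^2H=O(L^2)$, under a further nondegeneracy condition. That ill-conditioning should reflect nearness to a degenerate problem is a general principle of numerical analysis (Demmel, 1987).

Like Fefferman (1994) and Fukumizu (1996b), we use the complex poles of $s$. Isolating one term of a sum by a polynomial that vanishes on the others goes back to Prony and Sylvester. Our main step is to construct such a polynomial, of polylogarithmic degree, from the condition on the $d_j$.

## 3 NEAR-SINGULARITY OF AN INFORMATION MATRIX

### 3.1 MAIN THEOREMS

Put $\kappa(A)=\exp(-C_0\log^{10}A)$, where $C_0$ is a sufficiently large absolute constant. It does not depend on $L$ or $M$.

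**Theorem 1** *Every $A$-reduced network satisfies $\lambda_{\min}(I(\theta))\ge\kappa(A)^2$. Consequently, if $B\ge3$, $1\le H\le B$, all $|p_j|,|w_j|\le B$, and $\rho=\rho(\theta)>0$, then*

$$\kappa(B/\rho)^2\ \le\ \lambda_{\min}(I(\theta))\ \le\ \rho^2 .$$

**Theorem 2** *Let $f=f(\cdot;\theta)$ and $f'=f(\cdot;\theta')$ both be $A$-reduced, with $\|f-f'\|<\kappa(A)$. Then they have the same number of hidden units, and after a permutation and sign changes of $\theta'$,*

$$|\theta-\theta'|\le\|f-f'\|/\kappa(A).$$

*Proof of Theorem 1 from Theorem 2.* Let $A'>A$. For small $t$, the parameter $\theta+th$ is $A'$-reduced. The points $\pm p_j$ are distinct, so for small $t$ the symmetry in Theorem 2 must be the identity. Letting $t\to0$ and then $A'\to A$ gives $\|\partial_\theta f\,h\|\ge\kappa(A)|h|$.

For the upper bound, varying $\zeta_j$ alone gives $\lambda_{\min}\le|w_j|^2$. Varying the output layer along the regression that defines $d_j$ gives $\lambda_{\min}\le d_j^2$. ∎

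The rest of this section proves Theorem 2. We may assume that $A$ exceeds an absolute constant. By restricting both networks to the span of their input weights, we may also assume $L\le2A$. Put $\Lambda=\log A$. The constants $c>0$ and those in $O(\cdot)$ are absolute. For a polynomial $P$, let $|P|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

The units of an $A$-reduced network satisfy

$$|u_j|\ge1/A,\qquad |p_j\pm p_l|\ge1/A\quad(j\ne l),\qquad |\zeta_j|\le\max\big(3\Lambda,\ 5|u_j|\sqrt\Lambda\big). \tag{2}$$

The first two bounds follow from $\|s_p-s_{p'}\|\le|p-p'|/4$. For the third, we may suppose $\zeta<0$. Then $s_p\le e^{\zeta/2}$ unless $u\cdot x>|\zeta|/2$, so

$$A^{-2}\le\|s_p\|^2\le e^{-|\zeta|}+e^{-\zeta^2/(8|u|^2)} .$$

One of the last two terms is at least $A^{-3}$, which gives the bound.

We also use that $|s|\le1$ on the strip $|\mathrm{Im}\,t|\le\pi/2$. In particular, $|s^{(l)}|\le l!$ on $\mathbf R$.

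### 3.2 POLYNOMIALS THAT SEPARATE UNITS

Let $S$ consist of some of the points $\pm p_j$ of an $A$-reduced network, with at most one sign for each $j$. We call $S$ a *cell* if there is an affine function $t_0$, possibly zero, such that each $p\in S$ has a representation

$$u\cdot x+\zeta=\alpha_p t_0(x)+\beta_p+y_p\cdot x,\qquad \tfrac1{10}\le\alpha_p\le10,\quad|\beta_p|\le4\Lambda,\quad|y_p|\le3 .$$

Subsets and negatives of cells are cells.

**Lemma 1** *For a cell $S$ there are polynomials $\ell_p$ ($p\in S$) on $\mathbf R^{L+1}$, of degree $O(\Lambda^2)$ and with $|\ell_p|_1\le e^{O(\Lambda^3)}$, such that $\ell_p(p')=\delta_{pp'}$ for $p'\in S$.*

*Proof.* Let $G$ be the set where $|x|\le A$ and $|y_p\cdot x|\le\Lambda$ for all $p\in S$. Gaussian tail bounds give $Q(G^c)\le A^{-8}$. Put

$$G_0=G\cap\{|t_0|\le100\Lambda\},\qquad G_+=G\cap\{t_0>100\Lambda\}.$$

For $p\in S$, we have $|u\cdot x+\zeta|\le1005\Lambda$ on $G_0$. On $G\setminus G_0$, the number $u\cdot x+\zeta$ has the sign of $t_0$ and modulus at least $5\Lambda$.

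Since $s$ is bounded and holomorphic in a strip, its Chebyshev expansion gives a polynomial $q$ of degree $O(\Lambda^2)$ with $|q|_1\le e^{O(\Lambda^2)}$ and $|q-s|\le A^{-4}$ on $[-1005\Lambda,1005\Lambda]$. The function

$$\Pi_p(x)=q(u\cdot x+\zeta)1_{G_0}(x)+1_{G_+}(x)$$

is a polynomial in $p$, and $\|\Pi_p-s_p\|\le2A^{-4}$ for $p\in S$.

As $d_j\ge1/A$, there are functions $\psi_p$ with $\|\psi_p\|\le A$ and $\langle\psi_p,s_{p'}\rangle=\delta_{pp'}$ on $S$. The polynomials $p'\mapsto\langle\psi_p,\Pi_{p'}\rangle$ have the required degree and norm. Their matrix of values on $S$ has at most $A$ rows, and differs from the identity by at most $2A^{-3}$ in each entry. Multiplying by its inverse gives the $\ell_p$. ∎

The poles of $s_p$ nearest to $\mathbf R^L$ form the hyperplanes $1+v(\pm p)\cdot x=0$, where

$$v(p)=\frac{u}{\zeta-i\pi}\in\mathbf C^L .$$

For $|p|,|p'|\le A$ and $|u|\ge1/A$,

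$$|p-p'|\le A^4|v(p)-v(p')|. \tag{3}$$

Indeed, the vector $u(\zeta'-i\pi)-u'(\zeta-i\pi)$ has norm at most $2A^2|v(p)-v(p')|$. Its imaginary part is $-\pi(u-u')$, and its real part is $u(\zeta'-\zeta)+\zeta(u-u')$.

We need polynomials in $v$ alone, and obtain them by eliminating $\zeta$.

**Lemma 2** *Let $S$ be a cell. Suppose $|p_*|\le A$ and $|p-p_*|\ge A^{-3}$ for all $p\in S$. Then there is a polynomial $R$ on $\mathbf C^L$, of degree $O(\Lambda^4)$ and with $|R|_1\le e^{O(\Lambda^5)}$, such that $R(v(p_*))=1$ and $R(v(p))=0$ for all $p\in S$.*

*Proof.* Let $D_0=O(\Lambda^2)$ bound the degrees in Lemma 1, and put $\tilde\ell_p(v,z)=\ell_p((z-i\pi)v,z)$. By (3), there are complex affine functions $\lambda_p$ with $\lambda_p(v(p_*))=0$, $\lambda_p(v(p))=1$ and $|\lambda_p|_1\le A^{O(1)}$. Define

$$X(v,z)=z^{D_0+1}-\sum_{p=(u,\zeta)\in S}\zeta^{D_0+1}\tilde\ell_p(v,z),\qquad Y(v,z)=1-\sum_{p\in S}\lambda_p(v)\tilde\ell_p(v,z).$$

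Both vanish at $(v(p),\zeta)$ for every $p\in S$, while $Y(v(p_*),z)=1$ for all $z$. The polynomial $X$ is monic in $z$, so the resultant in $z$ is

$$R(v)=\prod_{z:\,X(v,z)=0}Y(v,z),$$

with roots counted by multiplicity. It has the required values. It is also a Sylvester determinant of order $2D_0+1$, whose entries have degree at most $D_0+1$ and norm $e^{O(\Lambda^3)}$. This gives the bounds. ∎

### 3.3 AN OPERATOR THAT READS THE POLES

We have $s(t)=\frac12+\sum_{k\text{ odd}}(t-i\pi k)^{-1}$, summed symmetrically and locally uniformly off the poles. Hence

$$x_0^{-1}s_p(x/x_0)=\frac1{2x_0}+\sum_{k\text{ odd}}\frac1{u\cdot x+(\zeta-i\pi k)x_0}.$$

Let $n$ be a unit vector, $m\ge2$ an integer, and $P$ a homogeneous polynomial of degree $D$ on $\mathbf C^L\times\mathbf C$. Define

$$Tg(x)=\frac{(-1)^{m+D}}{(m+D)!}\,(n\cdot\nabla_x)^m\,P(\nabla_x,\partial_{x_0})\left[x_0^{-1}g(x/x_0)\right]\Big|_{x_0=1}.$$

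Then $T1=0$, and termwise differentiation gives

$$Ts_p(x)=(n\cdot u)^m\sum_{k\text{ odd}}\frac{P(u,\zeta-i\pi k)}{(u\cdot x+\zeta-i\pi k)^{m+D+1}}. \tag{4}$$

The derivative of $x_0^{-a}\varphi(x/x_0)$ in $x_0$ is $-x_0^{-a-1}[(a+x\cdot\nabla)\varphi](x/x_0)$. Applying this at most $D$ times, we find for $m+D\le A$ that

$$|Tg(x)|\le|P|_1\,A^{O(m+D)}(1+|x|)^D\sum_{l=1}^{m+D}|\nabla^lg(x)|. \tag{5}$$

From now on $g=f-f'$. Pair a unit $p$ of $f$ with a unit $p'$ of $f'$ if $|p\mp p'|<A^{-3}$, and change signs in $f'$ so that $|p-p'|<A^{-3}$. By (2), each unit has at most one partner. Up to a constant, $g$ is a sum of at most $2A$ *terms*

$$w_js_{p_j}-w_j's_{p_j'},$$

where $j$ now indexes terms. An unpaired unit is written with $p_j'=p_j$ and $w_j'=0$, its sign being absorbed in $w_j$. Put

$$\omega_j=|w_j-w_j'|+|p_j-p_j'|,\qquad\omega=\max_j\omega_j .$$

For a function $\Psi$ of $p$, let $[\Psi]_j$ be the maximum of $|\Psi|+|\nabla_p\Psi|$ on the segment from $p_j$ to $p_j'$. Then

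$$|w_j\Psi(p_j)-w_j'\Psi(p_j')|\le A\,\omega_j[\Psi]_j. \tag{6}$$

It suffices to prove

$$\omega\le e^{O(\Lambda^{10})}\|g\|. \tag{7}$$

Indeed, an unpaired unit has $\omega_j\ge1/A$, so (7) excludes such units when $\|g\|<\kappa(A)$. The remaining parameter satisfies $|\eta-\eta'|\le\|g\|+A^{O(1)}\omega$. We assume $\omega>0$.

**Lemma 3** *For $1\le l\le A$, we have $\|\nabla^lg\|^2\le A^{O(l)}\omega\|g\|$.*

*Proof.* By (6) and the bounds on the derivatives of $s$, we have $\|\nabla^lg\|\le A^{O(l)}\omega$ for $1\le l\le2A$. Let $g_a$ be the Hermite component of $g$ of degree $a$, and let $(a)_l=a(a-1)\cdots(a-l+1)$. Then $\|\nabla^lg\|^2=\sum_a(a)_l\|g_a\|^2$. Considering $a<2l$ and $a\ge2l$ separately gives $(a)_l^2\le(2l)^l\{(a)_l+(a)_{2l}\}$. By the Cauchy–Schwarz inequality,

$$\|\nabla^lg\|^2\le(2l)^{l/2}\,\|g\|\,\big(\|\nabla^lg\|+\|\nabla^{2l}g\|\big).\qquad∎$$

### 3.4 CHOICE OF A TARGET

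Lemma 2 can cancel only the poles with $k=\pm1$ of the units in a cell. We make all other poles negligible by choosing $m$ and averaging over $x$. Fix an integer $D=O(\Lambda^4)$ larger than four times the degree bound of Lemma 2.

**Lemma 4** *There exist a term $*$, a set of "near" terms containing it, an integer $2\le m=O(\Lambda^9)$, a probability $\nu$ on $\mathbf R^L$, and $W>0$ with the following properties. Here $n=u_*/|u_*|$ and*

$$h_k(p)=(n\cdot u)^m\int(u\cdot x+\zeta-i\pi k)^{-(m+D+1)}d\nu(x).$$

*(a) In each network, the units of the near terms form a cell after sign changes.*

*(b) $\omega_*W\ge A^{-O(m)}\omega$, $\ |h_1(p_*)|\ge e^{-O(\Lambda^5)}W$, and $[h_1]_*\le A^{O(1)}W$.*

*(c) For every term $j$ and odd $k$, except when $j$ is near and $k=\pm1$,*

$$\omega_j[h_k]_j\le e^{-c\Lambda^{11/2}}|k|^{-D-2}\,\omega_*W .$$

*(d) For $1\le l\le A$, we have $\int(1+|x|)^{2l}d\nu\le A^{O(l)}$ and $\int|\nabla^lg|^2d\nu\le e^{O(\Lambda^2)}\|\nabla^lg\|^2$.*

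*Proof.* Write $t_p=u\cdot x+\zeta$. Along the segment of term $j$ we have $|u|^m\le2|u_j|^m$. If $\nu$ satisfies the first part of (d), differentiation under the integral and the Cauchy–Schwarz inequality give

$$[h_k]_j\le A^{O(1)}|k|^{-D-2}|u_j|^m\max_p\Big(\int|t_p-i\pi k|^{-2(m-1)}d\nu\Big)^{1/2}, \tag{8}$$

where $p$ ranges over that segment.

Let $m_0=\lceil\Lambda^9\rceil$, and choose a term maximizing $\omega_j|u_j|^{m_0}$. There are two cases.

*Case 1: this term has $|u_j|<1$.* Call a term near if $|u_j|\le2$. Every other term has

$$\omega_j\le2^{-m_0}\omega. \tag{9}$$

In particular, $\omega$ is attained at a near term. By (2), near units have $|\zeta|\le4\Lambda$, so (a) holds with $t_0=0$.

By Gaussian tail bounds and Markov's inequality, there is a point $x_*$ such that:

- $|x_*|\le A$;
- $|u_j\cdot x_*|\le\Lambda$ for all near $j$;
- $|\nabla^lg(x_*)|\le A\|\nabla^lg\|$ for $1\le l\le A$.

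Let $\nu$ be the point mass at $x_*$. Then (d) holds. Put $m=\lceil\Lambda^{15/2}\rceil$ and, for near $j$,

$$t_j=u_j\cdot x_*+\zeta_j,\qquad W_j=\big(|u_j|/|t_j-i\pi|\big)^m .$$

Let $*$ maximize $\omega_jW_j$ over the near terms, and put $W=W_*$.

For a near term, $|t_j|\le5\Lambda$, and $t_p$ varies by at most $2A^{-2}$ along the segment. Together with (8), this gives (b). For near $j$ and $|k|\ge3$,

$$|t_j-i\pi k|^2\ge(1+\Lambda^{-2})|t_j-i\pi|^2 .$$

Thus (8) gains the factor $e^{-cm/\Lambda^2}$, which gives (c). For the other terms, (8), (9) and (b) give

$$\omega_j[h_k]_j\le2^{-m_0}A^{O(m)}|k|^{-D-2}\omega_*W .$$

This implies (c), because $m\Lambda=O(\Lambda^{17/2})$.

*Case 2: this term has $|u_j|\ge1$.* Put $\tau=\lfloor m_0/(4\Lambda)\rfloor$ and $m_l=m_0+l\tau$ for $0\le l\le2\lceil\Lambda\rceil$. Consider the convex function

$$\phi(t)=\max_j\,(\log\omega_j+t\log|u_j|).$$

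Let $\gamma_l$ be the value of $\log|u_j|$ at a maximizer for $t=m_l$, using the term already chosen when $l=0$. Then $0\le\gamma_0\le\gamma_1\le\dots\le\Lambda$, so $\gamma_{l+1}-\gamma_{l-1}\le1$ for some odd $l$. Let $m=m_l$, let $*$ be the corresponding maximizer, and put $W=(|u_*|/\pi)^m$. Note that $|u_*|\ge1$.

We have $\phi(m\pm\tau)\le\phi(m)\pm\tau\gamma_{l\pm1}$. Therefore every term satisfies

$$\log\omega_j+m\log|u_j|\le\phi(m)\mp\tau(\log|u_j|-\gamma_{l\pm1}).$$

Consequently,

$$\omega_j|u_j|^m\le\omega_*|u_*|^m\times\begin{cases}1&\text{always},\\ e^{-\tau}&\text{if }|u_j|/|u_*|\notin[e^{-2},e^2].\end{cases} \tag{10}$$

The numbers $a$ with $\big|a|u_*|+\zeta_*\big|\le1/A$ form an interval of length at least $A^{-2}$. By (2) it lies in $[-4\Lambda,4\Lambda]$, so its Gaussian probability is at least $e^{-O(\Lambda^2)}$. Let $\nu$ be $Q$ conditioned on $n\cdot x=a$. Averaging $\sum_{1\le l\le A}|\nabla^lg|^2/\|\nabla^lg\|^2$, with $0/0=0$, shows that some $a$ in the interval satisfies (d).

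Let $u^\perp=u-(n\cdot u)n$ and $b(p)=a\,n\cdot u+\zeta$. Under $\nu$, the variable $t_p$ has the law $N(b(p),|u^\perp|^2)$. Call a term near if

$$e^{-2}\le|u_j|/|u_*|\le e^2,\qquad|u_j^\perp|\le1/100,\qquad|b(p_j)|\le1 .$$

The term $*$ is near. After signs are changed so that $n\cdot u>0$, property (a) holds with

$$t_0=|u_*|(n\cdot x-a),\qquad\alpha_p=n\cdot u/|u_*|,\qquad\beta_p=b(p),\qquad y_p=u^\perp .$$

Under $\nu$, the variable $t_{p_*}$ is a constant of modulus at most $1/A$. With (8) and (10), this gives (b).

Inequalities (8) and (10) give (c) when $|k|\ge3$, and also when $|u_j|/|u_*|\notin[e^{-2},e^2]$. It remains to treat $k=\pm1$ when every point of the segment has $|u^\perp|\ge1/200$ or $|b(p)|\ge1/2$. Fix such a point.

- Suppose $|u^\perp|\ge\Lambda^{-3}$. In the integrals for $h_k$ and its gradient, shift the Gaussian coordinate in the direction $u^\perp$ by $-ik$. No pole is crossed, and the modulus of the density grows by the factor $e^{1/2}$. The shifted value of $t_p-i\pi k$ has modulus at least $\pi+|u^\perp|$. Hence the last factor of (8) may be replaced by $(\pi+\Lambda^{-3})^{-(m-1)}$.
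- Suppose $|u^\perp|<\Lambda^{-3}$. Then $|b(p)|\ge1/2$, so $|t_p|\ge1/4$ outside an event of probability at most $e^{-\Lambda^6/32}$.

In both cases the last factor is at most $e^{-c\Lambda^6}\pi^{-(m-1)}$. With (10), this proves (c). ∎

### 3.5 PROOF OF THEOREM 2

By (a), the near units of the two networks, taken with both signs, form four cells. Delete $p_*$ and $p_*'$ from them. By (2) and the pairing, all remaining points are at distance at least $A^{-3}$ from $p_*$. Let $R_0$ be the product of the four polynomials given by Lemma 2.

Choose a complex affine function $\lambda$, with gradient of norm one, such that

$$\lambda(v(p_*'))=0,\qquad\lambda(v(p_*))=|v(p_*)-v(p_*')| .$$

Put $R_1=\lambda R_0$, and define

$$P_l(u,z)=\frac{z^DR_l(u/z)}{(\zeta_*-i\pi)^D},\qquad l=0,1 .$$

These polynomials are homogeneous of degree $D$, with $|P_l|_1\le e^{O(\Lambda^5)}$. Let $T_l$ be the corresponding operators.

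The value $P_l(u,\zeta\mp i\pi)$ is a multiple of $R_l(v(\pm p))$. Thus in (4) all summands with $k=\pm1$ vanish for near units, except those with $k=1$ at $p_*$ and $p_*'$. Put

$$F_l(p)=P_l(u,\zeta-i\pi)h_1(p),\qquad Z_l=w_*F_l(p_*)-w_*'F_l(p_*').$$

For every term and odd $k$, we have $[P_l(u,\zeta-i\pi k)]_j\le e^{O(\Lambda^5)}|k|^D$. Summing (6) and (c) over $j$ and $k$ gives

$$\Big|\int T_lg\,d\nu-Z_l\Big|\le e^{O(\Lambda^5)-c\Lambda^{11/2}}\,\omega_*W. \tag{11}$$

By construction,

$$Z_1=w_*\,|v(p_*)-v(p_*')|\,h_1(p_*),\qquad Z_0=(w_*-w_*')h_1(p_*)+w_*'\{F_0(p_*)-F_0(p_*')\}.$$

Using (3), (b) and $|w_*|\ge1/A$, we obtain

$$|p_*-p_*'|\,W\le e^{O(\Lambda^5)}|Z_1|,\qquad|w_*-w_*'|\,W\le e^{O(\Lambda^5)}\big(|Z_0|+|p_*-p_*'|\,W\big).$$

Hence $\omega_*W\le e^{O(\Lambda^5)}(|Z_0|+|Z_1|)$. For large $A$, the error in (11) can be absorbed into the left side. Then (5), (d) and Lemma 3 give

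$$\omega_*W\le e^{O(\Lambda^5)}\max_{l=0,1}\Big|\int T_lg\,d\nu\Big|\le e^{O(\Lambda^{10})}(\omega\|g\|)^{1/2}.$$

By (b), the left side is at least $e^{-O(\Lambda^{10})}\omega$. This proves (7), and with it Theorem 2. ∎

## 4 REDUCTION AND ACTIVE LEARNING

### 4.1 A REDUCTION PROCEDURE WITH A GUARANTEE

By Theorem 1, linear algebra on the hidden outputs suffices to control the whole information matrix. We select units by increasing a determinant, as in rank-revealing factorizations (Gu & Eisenstat, 1996). Let $0<\varepsilon<1$.

**Reduction Procedure**

1. Put $S:=\emptyset$.
2. If a unit in $S$ is at distance less than $\varepsilon$ from the span of $1$ and the other units in $S$, remove it. Otherwise, if a unit outside $S$ is at distance more than $2\varepsilon$ from the span of $1$ and $S$, add it. Repeat until neither move is possible.
3. Replace $f$ by its orthogonal projection on the span of $1$ and $S$.
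4. Delete the units whose new output weights have norm less than $\varepsilon$.

**Corollary 1** *Let $H,|p_j|,|w_j|\le B$, where $B\ge3$. The procedure makes at most $2H\log_2(1/\varepsilon)$ moves and changes $f$ by at most $3B^2\varepsilon$ in $L^2(Q)$. The resulting network is $(B^2/\varepsilon)$-reduced, and so has $\lambda_{\min}(I)\ge\kappa(B^2/\varepsilon)^2$.*

*Proof.* Consider $\varepsilon^{-2|S|}$ times the Gram determinant of $1$ and $S$. It starts at $1$ and never exceeds $\varepsilon^{-2H}$. A removal increases it, and an addition multiplies it by more than $4$. There are no more removals than additions, which gives the bound on the moves.

Step 3 changes $f$ by at most $2B^2\varepsilon$, and its output weights have norm at most $\|f-\eta\|/\varepsilon\le B^2/\varepsilon$. Step 4 changes $f$ by at most $B\varepsilon$ and does not decrease any remaining $d_j$. ∎

### 4.2 A FINITE-SAMPLE FORM OF THE CRITERION

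Let $M=1$ and $y=f(x;\theta_0)+Z$, with independent noise $Z\sim N(0,\sigma^2)$. Assume that $\theta_0$ is $A$-reduced and that $|\eta|,\sigma\le A$. The learner knows $A$ but not the number of hidden units.

Let $\mathcal R$ be a family of training distributions that contains $Q$ and satisfies $\int(1+|x|)^4dr\le K$ for all $r\in\mathcal R$. Put

$$V(\theta_0)=\inf_{r\in\mathcal R}\mathrm{Tr}\left[I(\theta_0)J_r^{-1}(\theta_0)\right],$$

where the trace is infinite if $J_r$ is singular.

**Active Learning Algorithm**

1. Draw $\lceil\varepsilon N\rceil$ inputs from $Q$. Let $\hat\theta$ minimize the squared error over a minimal $1/N$-net of the $A$-reduced parameters with $|\eta|\le A$, including all widths.
2. Among the distributions $(1-\varepsilon)r+\varepsilon Q$ with $r\in\mathcal R$, choose $\hat r$ to minimize $\mathrm{Tr}[I(\hat\theta)J_{\hat r}^{-1}(\hat\theta)]$ to within $1/N$.
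3. Draw the remaining $N_2$ inputs from $\hat r$. Summing over these examples, put
$$\tilde\theta=\hat\theta+J_{\hat r}^{-1}(\hat\theta)\,\frac1{N_2}\sum\big(y-f(x;\hat\theta)\big)\nabla_\theta f(x;\hat\theta).$$
4. Let $\hat f$ be $f(\cdot;\tilde\theta)$ truncated to $[-2A^2,2A^2]$.

Two-stage designs and one-step estimators are standard; see Chaudhuri et al. (2015) for a two-stage analysis under assumed regularity conditions. Here Theorems 1 and 2 supply the regularity. Step 1 is not claimed to be computationally efficient.

**Theorem 3** *Under these assumptions there is an absolute constant $C$ such that, for $0<\varepsilon\le1/10$ and $N\ge\{K/(\varepsilon\kappa(A))\}^C$, the algorithm finds the true number of hidden units with probability at least $1-N^{-2}$, and*

$$\mathrm E\|\hat f-f(\cdot;\theta_0)\|^2\le(1+4\varepsilon)\frac{\sigma^2}{N}V(\theta_0)+N^{-4/3}.$$

*Proof.* Let $\Gamma$ denote quantities bounded by fixed powers of $K/(\varepsilon\kappa(A))$. These include $A$ and $L$.

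The net has logarithmic size at most $\Gamma\log N$, and its maps are bounded by $2A^2$. Bernstein's inequality for the excess squared loss and a union bound give

$$\|f(\cdot;\hat\theta)-f(\cdot;\theta_0)\|^2\le\Gamma N^{-1}\log N$$

with probability at least $1-N^{-2}$. Because of the truncation, the complementary event contributes at most $\Gamma N^{-2}$ to the error.

Condition on a first stage satisfying this bound. By Theorem 2 the widths agree, and after relabeling $\theta_0$ we have $\Delta=|\hat\theta-\theta_0|\le N^{-2/5}$.

Every distribution in step 2 has $J\succeq\varepsilon I$. By Theorem 1, the inverses at $\hat\theta$ and $\theta_0$ have norm at most $\Gamma$. The information matrices at these two points differ by at most $\Gamma\Delta$. Therefore

$$\mathrm{Tr}\big[I(\theta_0)J_{\hat r}^{-1}(\hat\theta)\big]\le V(\theta_0)/(1-\varepsilon)+\Gamma N^{-2/5}.$$

At either point we have $|\nabla_\theta f|\le\Gamma(1+|x|)$. The linearization error for any increment $h$ is at most $\Gamma(1+|x|)^2|h|^2$. It follows that:

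- the mean of $\tilde\theta-\theta_0$ has norm at most $\Gamma\Delta^2$;
- its covariance is within $\Gamma\Delta^2/N$ of $\sigma^2J_{\hat r}^{-1}(\hat\theta)/N_2$;
- its fourth moment is at most $\Gamma N^{-2}$.

Linearizing at $\theta_0$, we get

$$\mathrm E\|f(\cdot;\tilde\theta)-f(\cdot;\theta_0)\|^2\le\frac{\sigma^2V(\theta_0)}{(1-\varepsilon)N_2}+\Gamma N^{-7/5}.$$

Truncation does not increase the error, and $N_2\ge(1-2\varepsilon)N$. The claim follows for large $C$. ∎

## 5 EXAMPLES

In all examples, $L=M=1$ and $w_j=1$.

First, tests on single units and pairs cannot replace the distances $d_j$. Take the units $s(x+j/H)$, $0\le j<H$. All four test quantities in the reduction procedure of Fukumizu (1996a) are at least $c/H^2$. Yet

$$\Big|\sum_j(-1)^j\binom{H-1}{j}s(x+j/H)\Big|\le\frac{(H-1)!}{H^{H-1}}\le1,$$

and hence $\lambda_{\min}(I)\le H4^{1-H}$.

Second, smoothness of the sigmoid is not enough. Rvachev's function is a smooth probability density on $[-1,1]$, positive at $0$, whose distribution function satisfies $F'(t)=F(2t+1)-F(2t-1)$ (Rvachev, 1990). The units $F(x)$, $F(2x+1)$, $F(2x-1)$ and the constant are linearly independent. The identity nevertheless makes their information matrix singular.

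Third, the loss in Theorem 1 cannot be made polynomial.

**Theorem 4** *For arbitrarily large $A$, there are $A$-reduced networks with $L=M=1$ and*

$$\lambda_{\min}(I(\theta))\le A^{-\frac12\log\log A}.$$

*Proof.* Let $n$ be a large integer. Put $H=2^n$, $\varepsilon=H^{-4H}$, $A=\varepsilon^{-2}$, and $p_j=(j/H,\log\varepsilon)$ for $1\le j\le H$. With $y=e^{x/H}$,

$$s_{p_j}=\varepsilon\varphi_j,\qquad\varphi_j=\frac{y^j}{1+\varepsilon y^j},\qquad\|y^j\|=e^{j^2/H^2}.$$

We first check that the network is $A$-reduced. The Lagrange polynomials for the nodes $0,1/H,\dots,1$ have coefficient sums at most $(2H)^H$. In each, replace $u^k$ by the Hermite polynomial $\mathrm{He}_k(x)$, which satisfies $\langle\mathrm{He}_k,e^{ux}\rangle=u^ke^{u^2/2}$ and $\|\mathrm{He}_k\|=\sqrt{k!}$. Testing against the resulting functions gives

$$\max_j|c_j|\le H^{3H}\Big\|\sum_{j=0}^Hc_jy^j\Big\| .$$

Since $\|\varphi_j-y^j\|\le e^4\varepsilon$, it follows that $d_j\ge\varepsilon/(2H^{3H})\ge1/A$. The other conditions are clear.

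Let $U$ be the span of the $\varphi_j$, and put $E_j=\mathrm{dist}(y^j,U)$ and $b=e^{(n+1)^2}$. Define $\gamma$ by $2^\gamma=1/(3\varepsilon)$. We claim that

$$E_j\le b\,(j/H)^\gamma\qquad(1\le j\le(n+1)H). \tag{12}$$

For $j>H$ this follows from $E_j\le\|y^j\|\le b$. For $j\le H$, the geometric expansion of $\varphi_j$ gives

$$E_j\le\sum_{k=2}^n\varepsilon^{k-1}E_{jk}+\varepsilon^nb .$$

As $k\le2^{k-1}$, we have $\varepsilon^{k-1}k^\gamma\le3^{-(k-1)}$. Also $\varepsilon^n\le\frac12(3\varepsilon)^n=\frac12H^{-\gamma}$. Downward induction on $j$ now proves (12).

Finally, $\partial f/\partial\zeta_1=s_{p_1}-s_{p_1}^2$, and

$$\Big|s_{p_1}^2-\sum_{k=2}^n(k-1)(-\varepsilon y)^k\Big|\le n(\varepsilon y)^{n+1}.$$

By (12), $\partial f/\partial\zeta_1$ is within $b(3\varepsilon)^n$ of $U$, which is the span of the $\partial f/\partial w_j$. Hence

$$\lambda_{\min}(I)\le b^2(3\varepsilon)^{2n}\le\varepsilon^n=A^{-n/2}.$$

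For large $n$ we have $\log\log A\le n$, which completes the proof. ∎

## 6 CONCLUSION

For logistic three-layer perceptrons with Gaussian inputs, near-singularity of the information matrix and near-redundancy of a hidden unit are equivalent up to a loss that is quasi-polynomial in the width, the size of the weights and $1/\rho$. A polynomial loss is impossible. This gives hidden-unit reduction an eigenvalue guarantee, and gives the criterion (1) a finite-sample meaning for $A$-reduced true networks.

We have not optimized the exponent $10$, and a gap remains between Theorems 1 and 4. Theorem 2 requires both networks to be reduced. We do not know whether a similar bound holds when the second network is only assumed to be no wider than the first.

### References

I. Bioli, I. C. Gonnella, C. Marcati, & F. Pichi. (2026) Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.

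K. Chaudhuri, S. Kakade, P. Netrapalli, & S. Sanghavi. (2015) Convergence rates of active learning for maximum likelihood estimation. *Advances in Neural Information Processing Systems 28*.

D. A. Cohn. (1994) Neural network exploration using optimal experiment design. *Advances in Neural Information Processing Systems 6*, 679-686.

J. W. Demmel. (1987) On condition numbers and the distance to the nearest ill-posed problem. *Numerische Mathematik* 51:251-289.

V. V. Fedorov. (1972) *Theory of Optimal Experiments*. NY: Academic Press.

C. Fefferman. (1994) Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10(3):507-555.

M. Fornasier, T. Klock, M. Mondelli, & M. Rauchensteiner. (2022) Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589.

K. Fukumizu. (1996a) Active learning in multilayer perceptrons. *Advances in Neural Information Processing Systems 8*, 295-301.

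K. Fukumizu. (1996b) A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9(5):871-879.

P. Grohs, & M. Trödler. (2026) Full rank and stable sampling of tanh networks. arXiv:2611.25867.

M. Gu, & S. C. Eisenstat. (1996) Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing* 17(4):848-869.

D. MacKay. (1992) Information-based objective functions for active data selection. *Neural Computation* 4(4):590-604.

P. Petersen, M. Raslan, & F. Voigtlaender. (2021) Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics* 21:375-444.

V. A. Rvachev. (1990) Compactly supported solutions of functional-differential equations and their applications. *Russian Mathematical Surveys* 45(1):87-120.

H. J. Sussmann. (1992) Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5(4):589-593.

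K. Zhong, Z. Song, P. Jain, P. L. Bartlett, & I. S. Dhillon. (2017) Recovery guarantees for one-hidden-layer neural networks. *Proc. 34th Int. Conf. Machine Learning*.
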